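# MODES OF SUMS OF INDEPENDENT LATTICE RANDOM VARIABLES WITH BOUNDED RANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of independent integer valued random variables, each confined to an interval of length $d$, are considered. Every most probable value of such a sum is shown to lie within $3d\ln(32d)$ of its expectation, whatever the number and the distributions of the terms. For vectors in $\mathbb Z^k$ whose supports have $\ell_1$-diameter at most $d$, the $\ell_1$-distance is at most $3kd\ln(32d)$. The order is best possible in both $k$ and $d$. This extends Darroch's rule from Bernoulli terms to arbitrary bounded lattice terms. The proof rests on a sharp entropy inequality for sums of independent, finitely supported variables in an abelian group. In one dimension it follows that the distribution of the sum touches its least logconcave majorant at intervals of length $O(d\ln(d+1))$. If the sum is known to be unimodal, the distance between mode and mean is $O(d)$. Applications to project networks and weighted reliability systems are given.

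*Mathematics subject classification (2020):* 60E15, 60G50, 94A17, 90B25.

*Keywords and phrases:* Mode, Darroch's rule, concentration function, relative entropy, discrete unimodality.

## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb Z^k$ and let $\xi=\xi_1+\dots+\xi_n$. Suppose that, for some positive integer $d$,

$$\|y-z\|_1\le d\quad\text{whenever } y,z \text{ are possible values of the same }\xi_i. \tag{1.1}$$

By a *mode* of $\xi$ we mean a point $x$ where $P(\xi=x)$ attains its global maximum. We study the extremal problem

$$\Delta_k(d)=\sup\|x-E\xi\|_1, \tag{1.2}$$

where the supremum extends over all $n$, all independent terms satisfying (1.1), and all modes of their sum. Since $n$ is unrestricted, even the finiteness of (1.2) requires proof.

The problem comes from the work of Subasi, Subasi and Prékopa [18], who sharpen discrete moment bounds by using the unimodality of the distribution. Their linear programs need the mode as input. In both of their applications the random variable is a sum of independent terms, and for the length of a PERT path they propose a heuristic search around the sum of the individual modes. That point can be at distance of order $n$ from the true mode, as Bernoulli terms with parameter $1/3$ show. This raises two questions. How well does the first moment locate the mode of an independent sum? How much shape information does independence alone provide?

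For Bernoulli terms, Darroch [3] proved that mode and mean differ by at most 1. His setting is special, because the generating function has only real zeros. For terms with three equidistant values, Broadie and Petkova [1] split the distribution into two parts with real-rooted generating functions and bound the distance of their modes from the mean. For the multinomial distribution see Elezović [6]. The Poisson distribution of order $d$ is the compound Poisson distribution with jumps uniform on $\{1,\dots,d\}$. Georghiou, Philippou and Saghafi [8] locate its modes within about $d^2/2$ of the mean, and computations of Mane [14] suggested that the distance can grow like $d^{9/8}$. Hall [9], extending work of Haldane, obtained limit theorems for the mode when the terms have a fixed common distribution. For general terms and $d\ge3$ we know of no earlier bound on (1.2).

In this paper we determine the order of (1.2). We prove that for all $k$ and $d$

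$$\tfrac12\,k(d+1)\ln(d+1)\ \le\ \Delta_k(d)\ \le\ 3kd\ln(32d). \tag{1.3}$$

As $d\to\infty$, the ratio $\Delta_k(d)/(kd\ln d)$ lies between $1-o(1)$ and $2+o(1)$, uniformly in $k$. We do not close this factor of 2. No aperiodicity, nondegeneracy or shape condition is imposed.

The upper bound follows from a stronger fact. If we condition on the event that $\xi$ equals a given mode, then the total variation distances by which the distributions of the $n$ terms change add up to at most $3k\ln(32d)$. This can be viewed as a probabilistic counterpart of the logarithmic sparsity bounds of integer programming [5].

Section 2 fixes the notation and recalls three known results. Section 3 contains the entropy inequality on which the paper rests. In Section 4 we prove (1.3), derive the shape information implied by independence, and remove the logarithm for unimodal sums. Section 5 gives numerical examples, and Section 6 returns to the applications in [18].

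## 2. Basic Notions and Theorems

Let $\xi_1,\dots,\xi_n$ be independent and take finitely many values in an abelian group. Let $p_i$ be the probability function of $\xi_i$ and put $N=\{1,\dots,n\}$. For $A\subseteq N$ define

$$\xi_A=\sum_{i\in A}\xi_i,\qquad f_A(y)=P(\xi_A=y),\qquad Q_A=\max_y f_A(y).$$

Thus $\xi_\emptyset=0$ and $Q_\emptyset=1$. We omit the subscript when $A=N$.

Fix a mode $x$ of $\xi$ and put $q_i(j)=P(\xi_i=j\mid\xi=x)$. The total variation distance and the relative entropy of $q_i$ from $p_i$ are

$$\delta_i=1-\sum_j\min\{p_i(j),q_i(j)\},\qquad D_i=\sum_j q_i(j)\ln\frac{q_i(j)}{p_i(j)}\ \ge 0.$$

We also use the set function

$$H(A)=-E\left[\ln f_A(\xi_A)\mid \xi=x\right].$$

It is finite, and

$$H(A)\ge-\ln Q_A,\qquad H(N)=-\ln Q. \tag{2.1}$$

The log-sum inequality states that, for finitely many positive numbers $\alpha_s,\beta_s$,

$$\sum_s\alpha_s\ln\frac{\alpha_s}{\beta_s}\ \ge\ \Big(\sum_s\alpha_s\Big)\ln\frac{\sum_s\alpha_s}{\sum_s\beta_s}. \tag{2.2}$$

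The next three results are known. They are used only in Sections 4.3 and 6.

**THEOREM 1** (Khinchine, see [4]; Johnson and Rogers [10]). *Let $\eta$ have a density that is nondecreasing to the left of $x$ and nonincreasing to the right of $x$. Then $\eta$ is distributed as $x+UY$, where $U$ is uniform on $(0,1)$ and independent of $Y$. If $\eta$ has finite variance $\sigma^2$, then $|x-E\eta|\le\sqrt3\,\sigma$.*

**THEOREM 2** (see Petrov [16, Chapter V, Lemma 1]). *Let $\eta$ be a finite sum of independent real variables $\eta_i$ with mean zero and finite third absolute moments. Let $\sigma^2>0$ be its variance and put $\rho=\sigma^{-2}\sum_iE|\eta_i|^3$. Then*

$$\left|Ee^{\mathrm i\theta\eta}-e^{-\sigma^2\theta^2/2}\right|\le16\rho\sigma^2|\theta|^3e^{-\sigma^2\theta^2/3}\qquad\text{for }|\theta|\le\frac1{4\rho}.$$

**THEOREM 3** (Rogozin; Mattner and Roos [15]; see [13, Theorem 4.6]). *Let $l\ge2$ and $m\ge3$ be integers. If $m$ independent integer valued variables have all their point probabilities at most $1/l$, then the point probabilities of their sum are at most $\sqrt{6/(\pi(l^2-1)m)}$.*

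## 3. The Case of an Arbitrary Abelian Group

A standard entropy argument (see Csiszár [2]) gives $\sum_iD_i\le\ln(1/Q)$. With Pinsker's inequality it bounds $\sum_i\delta_i$ only by a multiple of $\sqrt{n\ln(1/Q)}$. That argument does not use the maximality of $f(x)$. The next theorem does, and its bound does not involve $n$.

**THEOREM 4.** *Let $\xi_1,\dots,\xi_n$ be independent, finitely supported variables in an abelian group, and let $x$ be a mode of their sum. For any disjoint sets $J,K\subseteq N$,*

$$\sum_{i\notin J\cup K}\left(D_i+\ln\frac1{1-\delta_i}\right)\ \le\ \ln\frac{Q_JQ_K}{Q^2}. \tag{3.1}$$

*Equality holds if $J=K=\emptyset$ and only one possible value of $(\xi_1,\dots,\xi_n)$ has sum $x$.*

To treat the $i$th term, we divide the other terms into two blocks and attach a copy of $\xi_i$ to each block. The resulting sum has one extra term, so its largest probability is at most $Q$. This step was suggested by the Li–Yau inequality for heat kernels [12] and by an inequality of Regev and Stephens-Davidowitz for Gaussians on lattices [17], although neither is used. Working with entropy increments of partial sums is familiar from Kaimanovich and Vershik [11].

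**LEMMA 1.** *Let $N$ be the disjoint union of $A$, $\{i\}$ and $B$. Put*

$$a=H(A\cup\{i\})-H(A),\qquad b=H(B\cup\{i\})-H(B),\qquad Q'=\max_y\,(f*p_i)(y).$$

*Then $a\ge0$, $b\ge0$, and*

$$a+b\ \ge\ D_i+\ln\frac1{1-\delta_i}, \tag{3.2}$$

$$a+b\ \ge\ \ln\frac Q{Q'}. \tag{3.3}$$

*Proof.* Write $p=p_i$, $q=q_i$, $u=f_A$, $v=f_B$, $\bar u=u*p$ and $\bar v=v*p$. Then

$$\bar u*v=u*\bar v=f,\qquad \bar u*\bar v=f*p,\qquad Q'\le Q .$$

Fix $j$ with $q(j)>0$. On the pairs $(y,z)$ with $y+j+z=x$ define

$$\nu=\frac{u(y)\,p(j)\,v(z)}Q,\qquad \nu_1=\frac{\bar u(y+j)\,p(j)\,v(z)}Q,\qquad \nu_2=\frac{u(y)\,p(j)\,\bar v(z+j)}Q.$$

Here $\nu$ is the conditional probability that $(\xi_A,\xi_i,\xi_B)=(y,j,z)$, given $\xi=x$. Its sum over the pairs is $q(j)$. Since $f(x)=Q$, each of $\nu_1,\nu_2$ has sum $p(j)$. Both are positive wherever $\nu$ is positive.

Let $\sum'$ denote summation over the pairs with $\nu>0$, and put

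$$a_j={\sum}'\nu\ln\frac\nu{\nu_1},\qquad b_j={\sum}'\nu\ln\frac\nu{\nu_2},\qquad c_j=q(j)\ln\frac{q(j)}{p(j)}.$$

The sums of these quantities over all $j$ with $q(j)>0$ are $a$, $b$ and $D_i$, respectively. By (2.2),

$$a_j\ge c_j,\qquad b_j\ge c_j. \tag{3.4}$$

In particular $a,b\ge D_i\ge0$.

For every pair under consideration, $(y+j)+(z+j)=x+j$. Therefore

$${\sum}'\frac{\nu_1\nu_2}\nu=\frac{p(j)}Q\,{\sum}'\,\bar u(y+j)\,\bar v(z+j)\le\frac{p(j)}Q\,(f*p)(x+j)\le p(j)\frac{Q'}Q.$$

Another application of (2.2) gives

$$a_j+b_j={\sum}'\nu\ln\frac{\nu}{\nu_1\nu_2/\nu}\ \ge\ c_j+q(j)\ln\frac Q{Q'}\ \ge\ c_j. \tag{3.5}$$

Summing the first inequality in (3.5) over $j$ proves (3.3).

Together, (3.4) and (3.5) yield $a_j+b_j\ge c_j+\max\{c_j,0\}$. By (2.2) once more,

$$\sum_j\max\{c_j,0\}=\sum_jq(j)\ln\frac{q(j)}{\min\{p(j),q(j)\}}\ \ge\ \ln\frac1{1-\delta_i}.$$

This proves (3.2). □

*Proof of Theorem 4.* List the elements outside $J\cup K$ as $i_1,\dots,i_r$. For $s=1,\dots,r$ apply (3.2) with

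$$i=i_s,\qquad A=J\cup\{i_1,\dots,i_{s-1}\},\qquad B=K\cup\{i_{s+1},\dots,i_r\}.$$

Both sums of increments telescope, so the left-hand side of (3.1) is at most

$$H(N\setminus K)-H(J)+H(N\setminus J)-H(K). \tag{3.6}$$

By Lemma 1, $H$ is nondecreasing with respect to inclusion. Hence (3.6) is at most $2H(N)-H(J)-H(K)$, and (2.1) gives (3.1).

If $(y_1,\dots,y_n)$ is the only possible value with sum $x$, then $D_i=-\ln(1-\delta_i)=-\ln p_i(y_i)$ and $Q=\prod_ip_i(y_i)$. This gives the equality. □

The same argument limits how fast the largest probability of a random walk can fall in one step.

**COROLLARY 1.** *Let $Q(n)$ be the largest point probability of the $n$th convolution power of a finitely supported distribution on an abelian group. Then*

$$Q(n+1)\ge Q(n)^{1+2/n},\qquad n\ge1.$$

*For every even $n$ the exponent is best possible.*

*Proof.* Sum (3.3) as in the preceding proof, with $J=K=\emptyset$. This gives $n\ln(Q(n)/Q(n+1))\le-2\ln Q(n)$, which is the asserted inequality.

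For sharpness, take the simple random walk on $\mathbb Z^k$, with $n$ fixed and $k\to\infty$. Up to order, a walk ending at $y$ consists of $\|y\|_1$ prescribed steps and $(n-\|y\|_1)/2$ pairs of opposite steps. Thus $Q(n)$ has the exact order $k^{-\lceil n/2\rceil}$. For even $n$ we obtain $\ln Q(n+1)/\ln Q(n)\to1+2/n$. □

## 4. The Case of Lattice Distributions

We now assume (1.1). We treat three situations: the terms are arbitrary, the terms are rarely different from zero, or the sum is unimodal.

### 4.1. TYPE 1: The Case of Arbitrary Terms

The following is our main result.

**THEOREM 5.** *Let $\xi_1,\dots,\xi_n$ be independent vectors in $\mathbb Z^k$ satisfying (1.1), and let $x$ be a mode of their sum. For every $0<\tau<1/2$,*

$$\sum_{i=1}^n(\delta_i+D_i)\ \le\ \frac{2k}{1-2\tau}\,\ln\frac{\pi\sqrt e\,d}\tau. \tag{4.1}$$

*If the support of each term has diameter at most $R$ in some norm, then in that norm*

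$$\|x-E\xi\|\ \le\ R\sum_{i=1}^n\delta_i\ \le\ 3kR\ln(32d). \tag{4.2}$$

*In particular $\Delta_k(d)\le3kd\ln(32d)$. Moreover, $\Delta_k(d)\le(2+o(1))\,kd\ln d$ as $d\to\infty$, uniformly in $k$.*

We shall apply Theorem 4 to random sets $J$ and $K$, so we need to compare $Q_J$ with $Q$. Let $I$ be the $k\times k$ identity matrix and define

$$M_i=d^{-2}\operatorname{Cov}(\xi_i),\qquad M_A=\sum_{i\in A}M_i,\qquad F(A)=\ln\det(I+M_A).$$

By (1.1), $0\preceq M_i\preceq I$ in the positive semidefinite order. The next lemma uses two classical tools: the Gaussian bound for entropy and Esseen's Fourier method [7].

**LEMMA 2.** *For every $A\subseteq N$,*

$$(2\pi ed^2)^{-k/2}\,e^{-F(A)/2}\ \le\ Q_A\ \le\ (\pi/2)^{k/2}\,e^{-F(A)/2}.$$

*Proof.* Add to $\xi_A$ an independent vector that is uniform on the unit cube. The result has density at most $Q_A$, so its differential entropy is at least $-\ln Q_A$. Its covariance matrix is $d^2M_A+I/12$. The normal distribution maximizes entropy for a given covariance, hence

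$$-\ln Q_A\le\tfrac12\ln\det\left(2\pi e\,(d^2M_A+I/12)\right). \tag{4.3}$$

Since $1/12\le d^2$, the lower bound follows.

For the upper bound, consider the probability density $w(u)=\prod_{s=1}^k\max\{1-|u_s|,0\}$. Its Fourier transform $\hat w$ is nonnegative and $\hat w(0)=1$. If $\varphi_i$ denotes the characteristic function of $\xi_i$, then for every $y$

$$f_A(y)\le E\,\hat w\big(\pi(\xi_A-y)/d\big)\le\int w(u)\prod_{i\in A}|\varphi_i(\pi u/d)|\,du.$$

Let $u\in[-1,1]^k$ and let $\xi_i'$ be an independent copy of $\xi_i$. By (1.1), the variable $T=\pi u^T(\xi_i-\xi_i')/d$ lies in $[-\pi,\pi]$. On this interval $\cos t\le1-2t^2/\pi^2$, so

$$|\varphi_i(\pi u/d)|^2=E\cos T\le1-4u^TM_iu\le\exp(-4u^TM_iu).$$

Also $-\ln(1-t)=\int_0^t(1-s)^{-1}ds\ge\int_0^t4s\,ds=2t^2$ for $0\le t<1$, whence $w(u)\le\exp(-2u^Tu)$. Consequently

$$f_A(y)\le\int_{\mathbb R^k}\exp\left(-2u^T(I+M_A)u\right)du=(\pi/2)^{k/2}e^{-F(A)/2}.\qquad\square$$

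**LEMMA 3.** *Let $J$ contain each element of $N$ independently with probability $\tau\in(0,1)$. Then*

$$E\ln\frac{Q_J}Q\ \le\ k\ln\frac{\pi\sqrt e\,d}\tau.$$

*Proof.* Let $A$ contain each element independently with probability $t$, and put $G(t)=EF(A)$. This is a polynomial in $t$, with

$$G'(t)=\sum_{i=1}^nE\left[F(A\cup\{i\})-F(A\setminus\{i\})\right].$$

The function $\ln\det$ is concave, and $I+M_{A\cup\{i\}}\preceq2(I+M_{A\setminus\{i\}})$. Hence

$$F(A\cup\{i\})-F(A\setminus\{i\})\le\operatorname{tr}\left[(I+M_{A\setminus\{i\}})^{-1}M_i\right]\le2\operatorname{tr}\left[(I+M_{A\cup\{i\}})^{-1}M_i\right].$$

The set $A\cup\{i\}$ is independent of the event $i\in A$, which has probability $t$. Therefore

$$tG'(t)\le2E\sum_{i\in A}\operatorname{tr}\left[(I+M_A)^{-1}M_i\right]=2E\operatorname{tr}\left[(I+M_A)^{-1}M_A\right]\le2k.$$

Integration gives $G(1)-G(\tau)\le2k\ln(1/\tau)$. By Lemma 2,

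$$E\ln\frac{Q_J}Q\le\frac k2\ln(\pi^2ed^2)+\frac{G(1)-G(\tau)}2,$$

and the assertion follows. □

*Proof of Theorem 5.* Independently for each index, place it in $J$ with probability $\tau$, in $K$ with probability $\tau$, and in neither set otherwise. Take expectations in (3.1) and use $\delta_i\le-\ln(1-\delta_i)$. Lemma 3, applied to $J$ and to $K$, gives

$$(1-2\tau)\sum_{i=1}^n(\delta_i+D_i)\le2k\ln\frac{\pi\sqrt e\,d}\tau.$$

This is (4.1).

Since $x=E[\xi\mid\xi=x]$, we have

$$x-E\xi=\sum_{i=1}^n\sum_j\big(q_i(j)-p_i(j)\big)\,j.$$

The signed measure $q_i-p_i$ is $\delta_i$ times the difference of two probability distributions on the support of $\xi_i$. The inner sum therefore has norm at most $R\delta_i$. To finish the proof of (4.2), take $\tau=1/6$ in (4.1) and note that $6\pi\sqrt e<32$. For the asymptotic bound take $\tau=1/\ln d$. □

**COROLLARY 2.** *Every mode of a compound Poisson distribution with jumps in $\{1,\dots,d\}$ is within $3d\ln(32d)$ of its mean.*

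*Proof.* Let $\lambda_j$ be the intensity of the jump $j$. For large $n$, let $n$ independent terms equal $j$ with probability $\lambda_j/n$, $j=1,\dots,d$, and 0 otherwise. Their sum has the given mean and converges in total variation to the given distribution. If the limit has a unique mode, this point is a mode of the sum for large $n$, and Theorem 5 applies.

In general, replace $\lambda_j$ by $\lambda_je^{\theta j}$. Up to normalization, this multiplies the probability of $y$ by $e^{\theta y}$. All exponential moments are finite, so for small $\theta>0$ the largest original mode becomes the unique mode. For small $\theta<0$ the smallest one does. Letting $\theta\to0$ proves the bound for these two modes, and hence for all modes. □

### 4.2. TYPE 2: The Case of Rarely Nonzero Terms

The lower bounds come from a single family. Fix an integer $1\le h\le d$ and define $\varepsilon$ by $(1-\varepsilon)^n=1/(h+1)$. Let the independent terms have the common distribution

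$$P(\xi_i=0)=1-\varepsilon,\qquad P(\xi_i=j)=\varepsilon/h,\quad j=d-h+1,\dots,d. \tag{4.4}$$

**THEOREM 6.** *For all $k$ and all integers $1\le h\le d$,*

$$\Delta_k(d)\ \ge\ k\left(d-\frac{h-1}2\right)\ln(h+1). \tag{4.5}$$

*Thus the lower bound in (1.3) holds, and $\Delta_k(d)\ge(1-o(1))\,kd\ln d$ as $d\to\infty$. Furthermore, the supremum of $\sum_i(\delta_i+D_i)$ under the assumptions of Theorem 5 is $(2+o(1))\,k\ln d$. Both asymptotic statements are uniform in $k$.*

*Proof.* In (4.4) we have $f(0)=1/(h+1)$. Condition on the set of nonzero terms. If it is not empty, the sum contains an independent term that is uniform on $h$ points, so each value has conditional probability at most $1/h$. For $y\ne0$ this gives $f(y)\le(1-f(0))/h=f(0)$. Hence 0 is a mode.

On the other hand, $E\xi=n\varepsilon\,(d-(h-1)/2)$, and $n\varepsilon\to\ln(h+1)$ as $n\to\infty$. Placing independent copies of this system on the $k$ coordinate axes proves (4.5). The two stated consequences correspond to $h=d$ and $h=\lceil d/\ln d\rceil$.

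Given that the sum is 0, all $kn$ terms vanish. Thus $\delta_i=\varepsilon$ and $D_i=-\ln(1-\varepsilon)$. For $h=d$ we obtain $\sum_i(\delta_i+D_i)\to2k\ln(d+1)$, which matches (4.1) with $\tau=1/\ln d$. □

**REMARK 1.** For $h=d$, the distribution (4.4) is nonincreasing on $\{0,\dots,d\}$. So unimodality of the individual terms does not remove the logarithm. The limit as $n\to\infty$ is a Poisson distribution of order $d$ with mode 0 and mean $\frac12(d+1)\ln(d+1)$. By Corollary 2, the largest distance between mode and mean in that family has the exact order $d\ln(d+1)$. This improves the order of the bound in [8] and excludes the growth $d^{9/8}$ suggested in [14].

***The shape implied by independence***

Let $\Phi$ be the least concave function on the convex hull of the support of $\xi$ such that $\Phi\ge\ln f$ on the support. A possible value $y$ is a *contact point* if $\Phi(y)=\ln f(y)$. For a logconcave distribution on the integers every possible value is a contact point. For general independent sums the contact points are never far apart.

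**THEOREM 7.** *Let the terms be independent and satisfy (1.1). Every point in the convex hull of the support of $\xi$ is a convex combination of contact points whose mutual $\ell_1$-distances are at most $6kd\ln(32d)$. In particular, for $k=1$ consecutive contact points are at most $6d\ln(32d)$ apart. Gaps of length at least $(1-o(1))\,d\ln d$ occur as $d\to\infty$.*

*Proof.* The graph of $\Phi$ is the upper boundary of the convex hull of the finitely many points $(y,\ln f(y))$. At any point $z$ of its domain, $\Phi$ therefore has a supporting affine function $\alpha-\theta^Ty$. Moreover, $z$ is a convex combination of possible values at which this affine function equals $\ln f$. These values are contact points, and they maximize $f(y)e^{\theta^Ty}$.

Replace each $p_i(j)$ by the probability function proportional to $p_i(j)e^{\theta^Tj}$. The supports do not change, and the probability function of the new sum is proportional to $f(y)e^{\theta^Ty}$. Our contact points are modes of this sum. By Theorem 5 they are all within $3kd\ln(32d)$ of its mean, which proves the upper bounds.

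For the last assertion use (4.4) with $h=\lceil d/\ln d\rceil$. Choose $n$ so large that $\lambda=n\varepsilon$ satisfies $\lambda\sim\ln d$. The point 0 is a contact point, and the next one maximizes

$$s(y)=\frac1y\ln\frac{f(y)}{f(0)}$$

over the positive possible values $y$.

Fix $0<c<1$ and let $0<y\le(1-c)\lambda(d-h+1)$. The event $\xi=y$ requires between 1 and $(1-c)\lambda$ nonzero terms. Chernoff's bound gives $f(y)\le e^{-c^2\lambda/2}/h$. Hence, for large $d$,

$$s(y)\le\frac{\ln2-c^2\lambda/2}{\lambda d}\le-\frac{c^2}{3d}.$$

The variance of $\xi$ is at most $\lambda d^2$. By Chebyshev's inequality, some $y'$ within $2d\sqrt\lambda$ of $E\xi$ has $f(y')\ge\frac34(4d\sqrt\lambda+1)^{-1}$. Then $y'\sim d\ln d$, and $f(y')/f(0)$ is at least a constant multiple of $(\ln d)^{-3/2}$. Thus $s(y')\ge-o(1/d)$. For large $d$, the first positive contact point therefore exceeds $(1-c)\lambda(d-h+1)$. Since $c$ is arbitrary, the assertion follows. □

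### 4.3. TYPE 3: The Case of a Unimodal Sum

Now let $k=1$ and impose the hypothesis of [18]: the sequence $f(y)$, $y\in\mathbb Z$, is first nondecreasing and then nonincreasing. No shape is prescribed for the terms.

**THEOREM 8.** *There is an absolute constant $C$ with the following property. If independent integer valued terms satisfy (1.1) and their sum $\xi$ is unimodal, then $|x-E\xi|\le Cd$ for every mode $x$.*

*Proof.* Add an independent term that is uniform on $[-1/2,1/2]$. The new sum has the same mean and a density that is unimodal about $x$. Center all terms. Each is then bounded by $d$ in absolute value, so the number $\rho$ of Theorem 2 is at most $d$. Divide all terms by $\rho$. We obtain a sum $\eta$ with mean zero, variance $\sigma^2>0$ and mode $z=(x-E\xi)/\rho$, for which the corresponding number is 1. It suffices to bound $|z|$ by an absolute constant.

Fix a nonnegative Schwartz function $w$ with Fourier transform supported in $[-1/4,1/4]$ and with $\int uw(u)\,du=1$. To obtain one, square a nonzero real Schwartz function with spectrum in $[-1/8,1/8]$, translate it and normalize. Put $v_\pm(u)=uw(\pm u)$. Then $\int v_\pm=\pm1$, and the Fourier transforms of $v_\pm$ are also supported in $[-1/4,1/4]$. By Theorem 1,

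$$Ev_\pm'(\eta-z)=E\int_0^1v_\pm'(tY)\,dt=Ew(\pm Y)\ge0. \tag{4.6}$$

Let $\zeta$ be normal with mean zero, variance $\sigma^2$ and density $\gamma$. Fourier inversion and Theorem 2 give

$$\left|Ev_\pm'(\eta-z)-Ev_\pm'(\zeta-z)\right|\le\frac{\|v_\pm\|_1}{2\pi}\int16\sigma^2\theta^4e^{-\sigma^2\theta^2/3}\,d\theta=O(\sigma^{-3}).$$

Since $|\gamma''|\le\sigma^{-3}$, integration by parts gives

$$Ev_\pm'(\zeta-z)=-\int v_\pm(u)\,\gamma'(z+u)\,du=\mp\gamma'(z)+O(\sigma^{-3}).$$

The implied constants are absolute and valid for all $\sigma>0$. Using both signs in (4.6), we conclude that $|\gamma'(z)|=O(\sigma^{-3})$. But $|z|\le\sqrt3\,\sigma$ by Theorem 1, so

$$|\gamma'(z)|\ge(2\pi)^{-1/2}e^{-3/2}\,|z|\,\sigma^{-3}.$$

Hence $|z|=O(1)$. □

**REMARK 2.** The order $d$ is best possible. A single term that is uniform on $\{0,\dots,d\}$ has a mode at distance $d/2$ from its mean. We have not tried to compute the best $C$.

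## 5. Numerical Examples

**EXAMPLE 1.** The table gives bounds for $\Delta_k(d)/(kd)$, valid in every dimension. LB is obtained from (4.5) with the indicated $h$, and UB from (4.1) with $\tau=0.05$. The last column shows, in the same units, the size of the bound in [8], which covers only the Poisson distribution of order $d$.

| $d$ | $h$ | LB | UB | $(d+1)/2$ |
|---|---|---|---|---|
| $10^2$ | 40 | 2.98 | 20.55 | 50.5 |
| $10^4$ | 2000 | 6.84 | 30.78 | 5000.5 |
| $10^6$ | 200000 | 10.98 | 41.02 | 500000.5 |

**EXAMPLE 2.** Take $n=4r^2$ Bernoulli terms with parameter $1/2$ and condition on $\xi=n/2+\sqrt n$. The probability of this value is asymptotic to $e^{-2}Q$. Nevertheless, each marginal changes by $1/\sqrt n$ in total variation, and the changes add up to $\sqrt n$. Thus in Theorem 5 it is not enough that $f(x)$ be within a constant factor of the maximum.

## 6. Applications

**Example 1. *Application in PERT***

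Suppose that the arcs of a project network have independent integer durations, each confined to an interval of length $d$. Let $\mu_1$ be the expected length of a given path. By Theorem 5, every mode of its length is an integer $y$ with

$$|y-\mu_1|\le3d\ln(32d). \tag{6.1}$$

If the path length is known to be unimodal, Theorem 8 leaves only $O(d)$ candidates. One can then solve the shape-constrained linear programs of [18] for each candidate, discard the infeasible ones, and take the least minimum and the greatest maximum. The resulting bounds are valid without prior knowledge of the mode, and the number of programs is bounded independently of the number of arcs.

Several paths can be treated together, even if they share arcs. The vector of the lengths of $k$ paths is a sum of independent vectors, one for each arc. Their supports have $\ell_1$-diameter at most $kd$ and $\ell_\infty$-diameter at most $d$. By (4.2), every most probable vector of lengths differs from the expected vector by at most $3kd\ln(32kd)$ in each coordinate.

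When continuous durations are discretized, $d$ grows as the grid is refined. The following variant of (6.1) avoids the resulting growth of the logarithm.

**COROLLARY 3.** *Let independent integer valued terms satisfy (1.1), and let all their point probabilities be at most $1/l$, where $l\ge2$ is an integer. Then $|x-E\xi|\le6d\ln(8d/l)$ for every mode $x$ of their sum.*

*Proof.* By the first inequality in (4.2), it suffices to show that $\sum_i\delta_i\le6\ln(8d/l)$. Since $l\le d+1\le2d$, the right-hand side exceeds 8, so we may assume $n\ge9$.

Choose disjoint sets $J,K$ of size $m=\lfloor n/3\rfloor$ uniformly at random. Then $m\ge3$ and $m\ge n/4$. Theorem 3 and (4.3) give

$$Q_J^2,\ Q_K^2\le\frac{32}{\pi l^2n},\qquad Q^{-2}\le2\pi e\left(\frac{nd^2}4+\frac1{12}\right)\le\frac{2\pi e\,nd^2}3.$$

Hence $Q_J/Q$ and $Q_K/Q$ are at most $8d/l$. Each index lies outside $J\cup K$ with probability at least $1/3$. Taking expectations in (3.1) completes the proof. □

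If durations with bounded ranges and bounded densities are rounded to finer and finer grids, then $l$ can be chosen so that $d/l$ stays bounded. The mode of the rounded path length thus remains within a fixed number of arc ranges of its mean.

**Example 2. *Application in Reliability***

Let $A_1,\dots,A_n$ be independent events, where $A_i$ means that the $i$th component works. A working component supplies an integer capacity $w_i$, $1\le w_i\le d$. The total capacity is $\xi=\sum_iw_i1_{A_i}$.

For unit capacities, [18] gives the mode as $\lfloor(n+1)E\xi/n\rfloor$. This is the familiar binomial formula, but it can fail for unequal probabilities. For the probabilities $1,\,1,\,0.4$ it gives 3, while the mode is 2. Darroch's bound $|x-E\xi|\le1$ holds for all choices of the probabilities.

With general capacities the distribution need not be unimodal. Theorem 5 still places every most probable capacity $x$ within $3d\ln(32d)$ of $\sum_iw_iP(A_i)$. It also gives

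$$\sum_{i=1}^n\big|P(A_i\mid\xi=x)-P(A_i)\big|\le3\ln(32d).$$

So observing a most probable capacity changes the expected number of working components in any subsystem by at most $3\ln(32d)$, however large the system is.
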